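# Automatic Learning of Arbitrary Automatic Classes of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of languages is automatic if one finite automaton decides membership from an index and a word. We ask whether, for pattern languages, this property alone guarantees the existence of an automatic learner, and we answer the question for every alphabet and four kinds of patterns. For character patterns and for non-erasing patterns the answer is always positive, and the memory of the learner can be bounded by the word length. The learner for character patterns has to forget information it has already obtained and cannot be made consistent. For erasing patterns the answer was known to be positive from four letters onwards. It is shown that over two and over three letters there are automatic classes of erasing pattern languages which no learner can identify. When character variables and erasing variables are used together, such classes exist over every alphabet with at least two letters.

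## 1 Introduction

This paper studies inductive inference from positive data [1, 5] in the setting of automatic structures [3, 9]. Following Jain, Luo and Stephan [6], two objects are required to be recognised by finite automata: the membership relation of the target class, and the function by which the learner updates its long term memory and its hypothesis. The first requirement does not imply that the second can be met. An automatic class may be unlearnable, and a learnable automatic class may need more memory than an automatic learner can maintain.

Pattern languages are a natural place to look for classes where the implication does hold. A pattern is a string of constants and variables, and its language is obtained by substituting for the variables in all permitted ways. Angluin [2] permitted non-empty strings, which gives the *non-erasing* pattern languages. Shinohara [17] also permitted the empty string, which gives the *erasing* ones. A *character variable* stands for exactly one letter and is an instance of the typed variables of Koshiba [10].

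The closest earlier work is that of Case, Jain, Le, Ong, Semukhin and Stephan [4]. Building on [7, 8], they showed that over at least four letters every automatic class of erasing pattern languages has an automatic learner. They also gave automatic learners for the classes $\mathcal{O}_n$, generated by character patterns with at most $n$ different variables between any two occurrences of a variable, and for automatic classes which combine character and erasing variables without repeating any variable. On the other hand, they proved that disjoint unions of two languages from $\mathcal{O}_0$ cannot be learnt automatically.

These results leave out some simple automatic classes. As an example, consider the character patterns

$$x\,y_1y_2\ldots y_m\,x .$$

An automaton only has to remember one letter in order to check membership, but no $\mathcal{O}_n$ contains all these languages. So we ask: *does every automatic class of pattern languages have an automatic learner?* The following table gives the answer, where $q$ is the size of the alphabet.

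| Variables | $q=1$ | $q=2,3$ | $q\geq 4$ |
|---|---|---|---|
| character | yes | **yes** | **yes** |
| non-erasing | yes | **yes** | **yes** |
| erasing | yes | **no** | yes [4] |
| character and erasing | yes | **no** | **no** |

The entries in bold are the contribution of this paper; the unary case is routine. Each negative entry is witnessed by an automatic class which cannot be learnt even by a non-recursive learner.

The positive results need a new kind of learner. The learner for $\mathcal{O}_n$ in [4] saves memory by discarding possible equalities between positions which the definition of $\mathcal{O}_n$ rules out. In general no such deduction is available, and the equalities compatible with the data do not fit into the memory. Our learner therefore forgets that certain positions have been seen to differ. This is dangerous, as the target language is finite and a word need not be presented twice. We organise the forgetting so that a certain graph is a forest. Two-colourings of this forest yield words which the text cannot yet have shown and which restore everything forgotten.

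The negative results should be compared with those of Reidenbach [13, 14], who proved that the class of all erasing pattern languages is not learnable over two, three or four letters. His theorems put no automata-theoretic restriction on the languages. We show that over two and three letters the failure already occurs among regular languages decided by a single automaton, which by [4] is impossible over four letters. That repeated variables can generate unexpected regular languages over small alphabets was found by Jain, Ong and Stephan [8] and studied further by Reidenbach and Schmid [16]; our constructions exploit this phenomenon. Mousawi and Zilles [12] recently obtained an ascending chain of binary languages for a different kind of pattern, in which the occurrences of a variable need only have equal length. Like theirs, our chains use variables which occur once in one place and increasingly often in another.

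The paper is organised as follows. Section 2 fixes the model. Section 3 constructs the learner for character patterns and shows that it cannot be consistent. Section 4 applies it to non-erasing patterns. Section 5 treats erasing patterns and also gives a binary automatic class which is learnable, but not automatically. Section 6 deals with patterns containing both character and erasing variables.

## 2 The Model

The alphabet is $\Sigma=\{0,1,\ldots,q-1\}$ and $\varepsilon$ is the empty string. A string $w$ of length $|w|$ is written as $w(0)w(1)\ldots w(|w|-1)$. A factor of $w$ is a contiguous substring. The symbol $\subset$ denotes proper inclusion.

The convolution $\mathrm{conv}(w_1,\ldots,w_r)$ is formed by padding the strings on the right to equal length and writing them on parallel tracks. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. A family $\{L_\alpha:\alpha\in I\}$ is automatic if $I$ is regular and the relation $w\in L_\alpha$ is automatic. An *automatic class* is the set of members of such a family.

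**Fact 1 (Blumensath and Grädel [3], Khoussainov and Nerode [9]).** *The automatic relations are closed under first-order definitions.*

When applying this fact we represent a position $p$ by $0^p$. Thus formulas can compare positions and refer to the symbol of a string at a position.

**Definition 2.** (Based on [4, 5, 6]) A *text* for a language $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ appears; $\#$ denotes a pause.

(a) A *learner* starts with a fixed memory and reads a text one datum at a time. It maps its old memory and the current datum to a new memory and a hypothesis. The hypothesis is either an index in a fixed automatic family, called the hypothesis space, or the symbol ?, meaning that no new conjecture is made.

(b) The learner *learns* $\mathcal{L}$ if, on every text for every $L\in\mathcal{L}$, its conjectures converge to an index for $L$.

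(c) The learner is *automatic* if the map in (a) is automatic. It is *word length memory bounded* if the length of its memory exceeds that of the longest datum seen by at most a constant.

(d) The learner is *iterative* if its memory always equals its hypothesis. It is *consistent* if its latest conjecture always contains all words seen. It is *confident* if it changes its conjecture only finitely often on every text, including texts for languages outside the class.

A *tell-tale* for $L\in\mathcal{L}$ is a finite set $F\subseteq L$ such that no $L'\in\mathcal{L}$ satisfies $F\subseteq L'\subset L$.

**Fact 3 (Angluin [1]; see also [4, Proposition 3]).** *If a class is learnable, even by a non-recursive learner with an arbitrary hypothesis space, then each of its members has a tell-tale. Conversely, an automatic class whose members all have tell-tales is learnable by a recursive learner.*

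**Remark 4.** By the pumping lemma, the output of an automatic function is longer than its longest input by at most a constant. Call the memory together with the latest conjecture the *configuration* of a learner. After $r$ words of length at most $\ell$, the configuration of an automatic learner has length $O(\ell+r)$, so it takes one of $2^{O(\ell+r)}$ values. This counting argument is taken from [4, 6].

**Definition 5.** A *pattern* is a string of constants from $\Sigma$ and variables. A *substitution* $\theta$ assigns a letter to each character variable, a non-empty string to each non-erasing variable and an arbitrary string to each erasing variable. The resulting word is denoted by $\pi\theta$, and $\mathit{Lang}(\pi)$ is the set of all such words. A pattern is a *character*, *non-erasing* or *erasing* pattern if all its variables are of that type. A *mixed* pattern may contain both character and erasing variables.

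As in [4], every occurrence of @ stands for a new erasing variable which is used nowhere else.

Unary automatic classes were already studied in [6]. For pattern languages there is a short direct argument.

**Proposition 6.** *Suppose $q=1$. Every automatic class of pattern languages, of any of the above kinds, has an automatic learner which is word length memory bounded.*

**Proof.** Each language has the form $\{0^{c+s}:s\in S\}$, where $S$ is a finitely generated additive submonoid of $\mathbb{N}$. The learner stores the set of lengths seen as a binary string. It considers the members of the class which contain all data and whose shortest word is the shortest datum. If one of them is included in all the others, it outputs the length-lexicographically least index of that member; otherwise it outputs ?. This is automatic by Fact 1. The conjecture is correct once $0^c$ and the words $0^{c+s}$, for the generators $s$ of $S$, have appeared. □

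From now on we assume $q\geq 2$, except in the statements of Corollaries 21 and 24.

## 3 Automatic Classes of Character Pattern Languages

We first identify the automatic classes and then show how to learn them.

**Definition 7.** The *span* of a non-empty finite set $A\subseteq\mathbb{N}$ is the interval from $\min A$ to $\max A$. The *width* of a family of pairwise disjoint such sets is the largest number of members whose spans have a common point. The width of a character pattern is the width of the family which contains, for each variable, the set of its positions. Let $\mathcal{W}_n$ be the class of languages of character patterns of width at most $n$.

The width of a pattern is the scope coincidence degree of Reidenbach and Schmid [15]. One has $\mathcal{O}_n\subseteq\mathcal{W}_{n+1}$ by [4, Remark 23], while the example in the introduction shows that no $\mathcal{O}_n$ contains $\mathcal{W}_2$. The following coding is essentially the one in that remark.

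**Remark 8.** Consider a family of disjoint non-empty subsets of $\{0,\ldots,m\}$ of width at most $b$. Going through the members in the order of their minima, one can give them labels from $\{1,\ldots,b\}$ so that members with the same label have disjoint spans. A *code* for the family is a string of length $m+1$ obtained from such a labelling. At a position belonging to a member it shows the label of that member, which is marked if the position is the minimum of the member. At other positions it shows a blank. For fixed $b$ the codes form a regular set.

Positions $p<p'$ belong to the same member iff they have the same label and this label does not occur marked in $\{p+1,\ldots,p'\}$. So this relation is automatic in the code, $p$ and $p'$. Formulas can refer to members by their minima. In particular, for fixed $k$ they can express that the width is at least $k$. If a family of bounded width is first-order definable from given codes and words, then by Fact 1 its lexicographically least code is an automatic function of them.

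**Proposition 9.** *Every $\mathcal{W}_n$ is automatic, and every automatic class of character pattern languages is contained in some $\mathcal{W}_n$.*

**Proof.** As an index of a language in $\mathcal{W}_n$, take one of its words together with a code for the position sets of the variables. Membership is then first-order definable.

Conversely, let a deterministic automaton with $s$ states recognise the membership relation of a family, and let $L_\alpha=\mathit{Lang}(\pi)$. Fix a position $p$ of $\pi$ and suppose that $r$ variables occur both at or before $p$ and after $p$. For each of the $q^r$ assignments to these variables choose a word $w\in L_\alpha$ realising it, and consider the state reached after $p+1$ symbols of $\mathrm{conv}(\alpha,w)$. These states are distinct. Otherwise the beginning of one word followed by the end of another would be accepted, although it gives two values to one variable. Hence $2^r\leq s$.

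A variable whose span contains $p$ is one of these $r$ variables or has its last occurrence at $p$. So $\pi$ has width at most $1+\log_2 s$. □

**Theorem 10.** *For every $n$, the class $\mathcal{W}_n$ has an automatic learner which is iterative and confident. The length of its memory is at most the length of the first word seen plus one.*

**Proof.** Let $k=n+3$. Memory and hypothesis are ? until the first word $x$ appears. Let $m=|x|$. The learner ignores pauses and words of other lengths. It works with the positions $0,\ldots,m$, where the additional position $m$ serves to collect the constants. For a word $y$ of length $m$ let

$$D(y)=\{p<m:y(p)\neq x(p)\}.$$

We say that $y$ *separates* two positions if exactly one of them lies in $D(y)$.

The memory consists of $x$ and codes for two disjoint families $\mathcal{A}$ and $\mathcal{T}$ which together partition $\{0,\ldots,m\}$. Their members are called *anchored* and *temporary*, respectively. Initially $\mathcal{A}=\emptyset$ and $\mathcal{T}=\{\{0,\ldots,m\}\}$. For each datum $y$ of length $m$, beginning with $x$, the learner performs a *round* consisting of the following steps.

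(1) *Split.* Every member $A$ of the partition containing two positions separated by $y$ is replaced by $A\cap D(y)$ and $A-D(y)$. If $A$ was anchored, then the part containing $\min A$ is anchored and the other part is temporary. If $A$ was temporary, then both parts are temporary.

(2) *Promote.* Suppose that $\mathcal{A}$ now has width less than $k$ and $\mathcal{T}$ has width at least $k$. Take the least position lying in the spans of at least $k$ temporary sets. Among these sets, move the $k$ with the least minima to $\mathcal{A}$.

(3) *Merge.* If $\mathcal{A}$ now has width at least $k$, replace the temporary sets, if there are any, by their union. In this case the round is called *merging*.

The hypothesis equals the memory. It denotes the set of words of length $m$ which agree with $x$ at the positions below $m$ in the member containing $m$, and which are constant on every other member of the partition.

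We first check that the learner is automatic. At the end of each round, $\mathcal{A}$ has width less than $2k$ and $\mathcal{T}$ has width less than $k$. Indeed, step (1) only shrinks anchored sets, and step (2) adds $k$ sets to a family of width less than $k$. Furthermore, if $\mathcal{T}$ has width at least $k$ after step (1), then the round is merging. Within a round the width of $\mathcal{T}$ stays below $4k$. By Remark 8, the three steps and the hypothesis space are automatic, and the memory has length $m+1$.

Next we check confidence. Regard an anchored set as one object which keeps its minimum and may shrink over time. At most $m+1$ such objects are created, so $\mathcal{A}$ changes only finitely often on any text. From then on there are two possibilities. Either all rounds are merging, and the value of $\mathcal{T}$ at the end of a round is determined by $\mathcal{A}$. Or no round is merging, and $\mathcal{T}$ is only refined. In both cases the memory converges.

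Now fix a text for $L=\mathit{Lang}(\pi)$, where $\pi$ has width at most $n$. The *blocks* of $\pi$ are the position sets of its variables and one further set, consisting of $m$ and the positions of the constants. The blocks partition $\{0,\ldots,m\}$ and have width at most $n+1$. They have the following properties.

(P1) No word of $L$ separates two positions of one block. Hence all members of $\mathcal{A}\cup\mathcal{T}$ are always unions of blocks, and we may speak of a word separating two blocks.

(P2) For every colouring of the blocks with two colours, some word of $L$ separates exactly the pairs of blocks with different colours. To obtain it, change in $x$ the value of each variable whose block is not coloured like the block containing $m$.

Let $A_1,\ldots,A_r$ be all the anchored sets created on this text, in the order of their promotion, with ties broken arbitrarily. Let $B_i$ be the block containing $\min A_i$. Then $B_i\subseteq A_i$ at all times after the promotion of $A_i$.

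Suppose that $A_i\neq B_i$ when $A_i$ is promoted. Take the last value of $A_i$ which differs from $B_i$, and choose in it a block $B_i'\neq B_i$. As $A_i$ only shrinks, we have:

(P3) Whenever $A_i$ is anchored and is not a block, it includes both $B_i$ and $B_i'$.

Let $G$ be the graph whose vertices are the blocks and whose edges are the pairs $e_i=\{B_i,B_i'\}$ so chosen. This graph depends on the whole text and is used only in the analysis. Call a word of $L$ *good* if it separates the two ends of every edge of $G$, with at most one exception.

**Claim 11.** *Any two different blocks are separated by a good word.*

When $A_j$ is promoted, it is disjoint from $A_i$ for all $i<j$. So $B_i$ is not an end of $e_j$ for any $j>i$. It follows that the edges are distinct and that $G$ is a forest: if $e_i$ had the least index on a cycle, then $B_i$ would be an end of an edge with a larger index.

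Colour $G$ properly with two colours, and suppose that the two given blocks receive the same colour. If they lie in different components, exchange the colours in one of these components. Otherwise delete an edge on the path between them and exchange the colours in one of the two resulting parts. Now the two blocks have different colours, and at most one edge of $G$ has ends of the same colour. The claim follows from (P2).

**Claim 12.** *If a good word is read in some round, then neither this round nor any later round is merging.*

Suppose that a good word $y$ is read in round $s$, and that $t\geq s$ is the first merging round from $s$ onwards. After step (1) of round $s$, the word $y$ separates no two positions in a common member of the partition. This still holds just before step (3) of round $t$, since no sets are merged in between.

At that moment the spans of $k=n+3$ anchored sets have a common point. At most $n+1$ of these sets are blocks. So two of them, say $A_i$ and $A_j$, are not. By (P3), $y$ separates neither the ends of $e_i$ nor those of $e_j$. This contradicts the goodness of $y$ and proves the claim.

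Consider any two blocks. By Claim 11 they are separated by a good word, and this word appears in the text. After step (1) of its round the two blocks lie in different members of the partition, and by Claim 12 they are never reunited. Together with (P1), this shows that the partition converges to the partition into blocks. So the final hypothesis denotes $L$. □

**Corollary 13.** *Every automatic class of character pattern languages has an iterative and confident automatic learner which is word length memory bounded.*

In a merging round the learner may conjecture an equality which earlier data have refuted. This cannot be avoided, whatever memory an automatic learner uses.

**Proposition 14.** *No automatic learner for $\mathcal{W}_2$ is consistent on all texts for languages in $\mathcal{W}_2$.*

**Proof.** For $i,j<r$, let $w_{i,j}$ be the word of length $2r$ with $1$ at the positions $i$ and $r+j$ and with $0$ elsewhere. For a permutation $\rho$ of $\{0,\ldots,r-1\}$, let $\sigma_\rho$ be the sequence $w_{0,\rho(0)},\ldots,w_{r-1,\rho(r-1)}$.

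Fix an automatic learner for $\mathcal{W}_2$. By Remark 4, for large $r$ two of these $r!$ sequences, say $\sigma_\rho$ and $\sigma_{\rho'}$, lead to the same configuration. Choose $i$ with $\rho(i)\neq\rho'(i)$. The language

$$L=\{y\in\Sigma^{2r}:y(i)=y(r+\rho(i))\}$$

belongs to $\mathcal{W}_2$. It contains all words of $\sigma_\rho$, but not $w_{i,\rho'(i)}$. There is a finite sequence $\tau$ of words from $L$ such that the latest conjecture after $\sigma_\rho\tau$ denotes $L$. The same then holds after $\sigma_{\rho'}\tau$. So the learner is inconsistent on this sequence, which extends to a text for $\Sigma^{2r}\in\mathcal{W}_2$. □

## 4 Automatic Classes of Non-Erasing Pattern Languages

Non-erasing patterns with repeated variables give automatic classes over every alphabet.

**Example 15.** For $m\geq1$, the non-erasing pattern $xy_1\ldots y_mxz$ generates $\bigcup_{a\in\Sigma}a\Sigma^m\Sigma^*a\Sigma^+$, as everything after the first letter of $x$ can be moved into $y_1$ and $z$. These languages form an automatic class with indices $0^m$. Their sets of shortest words do not lie in a common $\mathcal{O}_n$.

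The next theorem needs no description of the automatic classes in question. It combines Theorem 10 with the idea of Lange and Wiehagen [11] of learning from the shortest words only.

**Theorem 16.** *Every automatic class of non-erasing pattern languages has an automatic learner which is iterative and confident. The length of its memory is at most the length of the first word seen plus one.*

**Proof.** Let $\{L_\alpha:\alpha\in I\}$ be the family and let $S_\alpha$ be the set of shortest words of $L_\alpha$. If $L_\alpha=\mathit{Lang}(\pi)$, then $S_\alpha$ is the language of $\pi$ read as a character pattern. The family $\{S_\alpha:\alpha\in I\}$ is automatic by Fact 1, so by Proposition 9 it is contained in some $\mathcal{W}_n$.

The set $S_\alpha$ determines $\pi$ up to renaming of variables. A position carries the constant $a$ iff all words of $S_\alpha$ have $a$ there. Two of the other positions carry the same variable iff every word of $S_\alpha$ has the same letter at both. So $S_\alpha=S_\beta$ implies $L_\alpha=L_\beta$.

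Run the learner of Theorem 10 for $\mathcal{W}_n$. Whenever a word shorter than its stored word $x$ appears, restart it with the new word as its first datum. On any text there are only finitely many restarts, so the memory converges. On a text for $L_\alpha$, the last start takes place at the first appearance of a word from $S_\alpha$. Hence the memory converges to an index for $S_\alpha$ in the hypothesis space $\{H_\mu\}$ of Theorem 10.

Finally, interpret a memory $\mu$ as an index for

$$H'_\mu=\{w:(\exists\alpha\in I)\,[S_\alpha=H_\mu\text{ and }w\in L_\alpha]\}.$$

This family is automatic by Fact 1, and the final hypothesis denotes the target language. □

## 5 Automatic Classes of Erasing Pattern Languages

Our unlearnable classes all have the same shape. For a word $w$ of length at least three, let $\mathit{run}(w)$ be the largest $j$ such that $w(2)=w(3)=\ldots=w(j+1)$.

**Lemma 17.** *Let $K$ and $E\subseteq K\cap\Sigma^3\Sigma^*$ be regular, and suppose that $\mathit{run}$ is unbounded on $E$. For $n\geq1$ let*

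$$K_n=K-\{w\in E:\mathit{run}(w)>n\}.$$

*Then $\{K,K_1,K_2,\ldots\}$ is an automatic class which is not learnable.*

**Proof.** Use the index $\varepsilon$ for $K$ and $0^n$ for $K_n$. The run starts at a fixed position, so an automaton can compare its length with that of the index. Each $K_n$ is a proper subset of $K$, and every finite subset of $K$ is contained in some $K_n$. So $K$ has no tell-tale and Fact 3 applies. □

It remains to choose $K$ and $E$ so that all these sets are pattern languages. For $n\geq 1$ consider the erasing patterns

$$\gamma_n=y^2z^3\;h\;@\,d\,@\,d\,@\;g_1g_2\ldots g_n\;h'\;g_1g_2^2\ldots g_n^n
\qquad\text{and}\qquad\eta=h\,d\,h'.$$

We say that $\gamma_n$ *produces* $(f,u)$ if some substitution maps $\gamma_n$ to $f$ and $\eta$ to $u$. Intuitively, $\gamma_n$ imitates $@h@$ in the task of copying a $0$ from $f$ to another place, and it fails only on a thin set of words. When a substitution is described below, the variables not mentioned are erased, except that the symbols @ take up the remaining parts of the word.

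**Lemma 18.**

(a) *$\gamma_n$ produces $(f,\varepsilon)$ for every word $f$, and $(101^j,10)$ for every $j$.*

(b) *$\gamma_n$ produces $(f,0)$ for every $f\in\{0,1\}^*$ which contains a $0$ and is not of the form $101^j$ with $j>n$.*

(c) *Suppose that $\gamma_n$ produces $(101^j2^a,u)$, where $a\geq0$ and $u$ contains a $0$ but no $1$. Then $j\leq n$.*

**Proof.** For (a), use one of the symbols @ for the first pair and put $h=10$ for the second.

For (b), put $d=0$ if $f$ contains two zeros. Otherwise $f=1^i01^j$. If $i\neq1$, put $h=0$ and choose $y,z\in1^*$ with $2|y|+3|z|=i$. If $i=1$ and $j=0$, put $h'=0$. If $i=1$ and $1\leq j\leq n$, put $h'=0$ and $g_j=1$.

For (c), assume $j\geq1$ and let $\theta$ be the substitution. The word $\gamma_n\theta$ has just one $0$, so $d\theta$ has none. Hence $h\theta$ or $h'\theta$ contains this $0$. Both neighbours of the $0$ are ones, so that value equals $0$. If $h\theta=0$, then $(y^2z^3)\theta=1$, which is impossible. So $h'\theta=0$ and $|(g_1\ldots g_n)\theta|\leq1$. Therefore $j\leq|(g_1g_2^2\ldots g_n^n)\theta|\leq n$. □

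**Theorem 19.** *Over two letters there is an automatic class of erasing pattern languages which is not learnable.*

**Proof.** Let $K$ consist of the words $v10^r$ such that $v$ contains at least one $0$, and at least two if $r$ is odd. Let

$$E=\{101^j010^r:j\geq1,\ r\geq3,\ r\text{ odd}\}.$$

These sets satisfy the assumptions of Lemma 17, the value of $\mathit{run}$ being $j$. We show that $K$ and $K_n$ are generated, respectively, by

$$\pi=@h@\;0\;@\;1\;h\,s^2\qquad\text{and}\qquad\pi_n=\gamma_n\;0\;@\;1\;\eta\,s^2 .$$

First, let $w$ be generated by one of these patterns and write $w=v10^r$. The constant $0$ of the pattern lies in $v$. Suppose it is the only $0$ in $v$. Then the values of the variables in front of it contain no $0$. The zeros behind it are exactly the last $r$ letters, and they are exactly the zeros contributed by $s^2$. So $r$ is even. Thus $w\in K$.

Second, let $w\in K$ and write $w=f\,0\,1^l\,1\,0^r$ with $l\geq0$. If $r$ is even, both patterns generate $w$ with $s=0^{r/2}$. Suppose $r$ is odd. Then $f$ contains a $0$, so $\pi$ generates $w$ with $h=0$ and $s=0^{(r-1)/2}$. By Lemma 18 (b), $\pi_n$ also generates $w$, unless $f=101^j$ with $j>n$. For such an $f$ there are three cases.

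- If $l\geq1$, then $w=f\cdot0\cdot1^{l-1}\cdot1\cdot10\cdot0^{r-1}$, and $\pi_n$ generates $w$ by Lemma 18 (a).
- If $l=0$ and $r=1$, then $w=1\cdot0\cdot1^{j-2}\cdot1\cdot(10)^2$, and $\pi_n$ generates $w$ with $s=10$.
- Otherwise $w\in E$ and $\mathit{run}(w)>n$.

So $\mathit{Lang}(\pi)=K$ and $K_n\subseteq\mathit{Lang}(\pi_n)\subseteq K$.

Third, suppose that $\pi_n\theta=101^j010^r\in E$. We must show $j\leq n$. The constant $0$ is the first or the second zero of this word.

If it is the first, then $\eta\theta$ contains no $0$. So $(s^2)\theta$ contains the last $r$ zeros and, as $r$ is odd, exactly $r+1$ zeros. The second copy of $s\theta$ is then a suffix with $(r+1)/2<r$ zeros, so it contains no $1$. Hence $0^{r+1}$ is a suffix of the word, which is false.

If it is the second, then the constant $1$ is the last $1$ of the word. So $\gamma_n\theta=101^j$ and $(\eta s^2)\theta=0^r$. As $r$ is odd, $\eta\theta\in0^+$. Lemma 18 (c) gives $j\leq n$. □

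**Theorem 20.** *Over three letters there is an automatic class of erasing pattern languages which is not learnable.*

**Proof.** The regular sets

$$\begin{aligned}
K&=\{f\,2\,u\,10^r2\,v:\ f,u,v\in\Sigma^*,\text{ and } r\text{ is even or }fuv\text{ contains a }0\},\\
E&=\{101^j2^a10^r2^b1^c:\ j,a,b\geq1,\ c\geq0,\ r\text{ odd}\}
\end{aligned}$$

satisfy the assumptions of Lemma 17. We show that $K$ and $K_n$ are generated, respectively, by

$$\begin{aligned}
\pi&=@h@\;2\;@e@\;1\;h\,e\,e's^2\;2\;@e'@,\\
\pi_n&=\gamma_n\;2\;@e@\;1\;\eta\,e\,e's^2\;2\;@e'@.
\end{aligned}$$

First, let $w$ be generated by one of these patterns. The part of $w$ from the constant $1$ to the second constant $2$ has a factor $10^r2$, as does every ternary word which begins with $1$ and ends with $2$. This factor and the first constant $2$ give a decomposition $w=f\,2\,u\,10^r2\,v$. The value of each variable other than $s$ is a factor of $f$, $u$ or $v$. So if $fuv$ contains no $0$, then the $r$ zeros of $w$ are exactly those contributed by $s^2$, and $r$ is even. Thus $w\in K$.

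Second, let $w=f\,2\,u\,10^r2\,v$ be as in the definition of $K$. By moving the first displayed $2$ to the first $2$ of $w$, we may assume $f\in\{0,1\}^*$. If $r$ is even, both patterns generate $w$ with $s=0^{r/2}$. Suppose $r$ is odd and put $s=0^{(r-1)/2}$. If $u$ or $v$ contains a $0$, both patterns generate $w$ with $e=0$ or $e'=0$. Otherwise $u,v\in\{1,2\}^*$ and $f$ contains a $0$. Then $\pi$ generates $w$ with $h=0$. By Lemma 18 (b), so does $\pi_n$, unless $f=101^j$ with $j>n$. For such an $f$ there are three cases.

- If $u$ or $v$ has the factor $12$, then $w$ has another decomposition with $r=0$, and so $\pi_n$ generates $w$.
- If $u=u'1$, then $w=f\,2\,u'\cdot1\cdot10\cdot0^{r-1}\,2\,v$, and $\pi_n$ generates $w$ by Lemma 18 (a).
- Otherwise $u\in2^*$ and $v\in2^*1^*$. Then $w\in E$ and $\mathit{run}(w)>n$.

So $\mathit{Lang}(\pi)=K$ and $K_n\subseteq\mathit{Lang}(\pi_n)\subseteq K$.

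Third, suppose that $\pi_n\theta=101^j2^a10^r2^b1^c\in E$. Only one $1$ in this word has a $2$ somewhere on either side, so this is the constant $1$. It follows that $\gamma_n\theta\in101^j2^*$, that $e\theta$ and $e'\theta$ contain no $0$, and that $(\eta ee's^2)\theta\in0^r2^*$. As $r$ is odd, $\eta\theta$ contains a $0$, and it contains no $1$. Lemma 18 (c) gives $j\leq n$. □

**Corollary 21.** *Let $q\geq1$. All automatic classes of erasing pattern languages over $q$ letters have automatic learners iff $q\notin\{2,3\}$.*

**Proof.** Proposition 6 and Theorems 19 and 20 cover $q\leq3$. The remaining case is known. For $q\geq4$, every automatic class of erasing pattern languages is contained in some class $\mathcal{P}_n$, generated by the patterns without repeated variables whose variables lie among the last $n$ symbols [4, 7, 8]. Each $\mathcal{P}_n$ has an automatic learner [4, Theorem 9]. □

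Over two letters, missing tell-tales are not the only obstacle.

**Theorem 22.** *Over two letters there is an automatic class of erasing pattern languages which has a recursive learner but no automatic learner.*

**Proof.** For $v=(a,b,c)\in\mathbb{N}^3$ let $|v|=a+b+c$ and $[v]=01^a01^b01^c0$. Let

$$R=01^*01^*01^*0\;\cup\;001^*01^*00\;\cup\;0001^*000 .$$

For $n\geq3$, let $L_n$ contain all words with at least four zeros, except the words of $R$ whose number of ones lies in $\{1,\ldots,n-1\}$. Let $V_n$ be the set of vectors $p$ with $|p|=n$ and all coordinates positive. The class consists of the languages $L_n$, with indices $1^n$, and $L_n-\{[p]\}$ for $p\in V_n$, with indices $[p]$. It is automatic, because the number of ones of a word in $R$ is its length minus four, five or six.

We first show that these are pattern languages. For $L_n$ let $S=\{v:|v|=0\text{ or }|v|\geq n\}$; for $L_n-\{[p]\}$ remove $p$ from this set. Then $S$ is cofinite and closed under addition. It is finitely generated, as every $v$ with $|v|\geq2n+2$ is a sum of two vectors of size greater than $n$. Form the pattern

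$$@\;\lambda\;0\,\beta_1\,0\,\beta_2\,0\,\beta_3\,0\;\rho\;@$$

as follows. For each generator $(a,b,c)$ of $S$, use one variable occurring $a$, $b$ and $c$ times in $\beta_1$, $\beta_2$ and $\beta_3$, respectively. For each $(a,b,c)\notin S$, use two variables with these multiplicities. One of them occurs in addition once in $\lambda$, and the other once in $\rho$.

The pattern generates every word with a factor $[v]$ for some $v\in S$. It also generates every word with a factor $1[v]$ or $[v]1$ for any $v$.

Consider a word with $t\geq4$ zeros and no factor $1[v]$ or $[v]1$. No $1$ precedes any of its first $t-3$ zeros or follows any of its last $t-3$ zeros. So it belongs to $R$ or to $0^*$. Hence all words outside $R$ with at least four zeros are generated. A word in $R$ has a prefix $[v]$ containing all its ones, and $v\notin V_n$ if the word has five or six zeros. So all words of the required language are generated.

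Conversely, every generated word has at least four zeros. If it lies in $R$, then no $1$ precedes the first constant or follows the last constant. Thus only the variables belonging to generators contribute ones, and the numbers of ones in the images of $\beta_1,\beta_2,\beta_3$ form a vector in $S$. So the word is in the required language.

For a member $L$ with parameter $n$, its words of length at most $n+4$ form a tell-tale. Indeed, let $L'\subseteq L$ be a member with parameter $n'$ containing these words. Then $[(n,0,0)]\in L'$ and $[(n',0,0)]\in L$, so $n=n'$. Members with the same parameter differ only in words of length $n+4$, so $L'=L$. By Fact 3 the class has a recursive learner.

Finally, $V_n$ has $\binom{n-1}{2}$ elements and hence $2^{\Omega(n\log n)}$ subsets of size $n$. Given an automatic learner and a large $n$, Remark 4 yields two such subsets $Q\neq Q'$ whose words $[p]$, listed as sequences $\sigma$ and $\sigma'$, lead to the same configuration. Choose $p\in Q-Q'$ and a text $T$ for $L_n-\{[p]\}$. Then $\sigma T$ is a text for $L_n$ and $\sigma'T$ is a text for $L_n-\{[p]\}$. The learner has the same limiting behaviour on both, so it fails on one of them. □

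## 6 Automatic Classes of Mixed Pattern Languages

Over four or more letters, automatic classes are learnable when all variables are character variables, and also when all are erasing. We now show that adding a single character variable to erasing patterns destroys this property.

**Theorem 23.** *Suppose $q\geq4$. There is an automatic class of mixed pattern languages which is not learnable. Each of its patterns has one character variable, which occurs twice.*

**Proof.** Let $k=q-1\geq3$. We use that two occurrences of $0011$ cannot overlap.

Consider a word in which some letter occurs twice behind the first occurrence of $0011$. Its *normal decomposition* is $f\,0011\,v\,t$, where the displayed $0011$ is the first occurrence and $v$ is the longest prefix of $vt$ whose last letter occurs at least twice in that prefix. The letters of $t$ are pairwise distinct and do not occur in $v$, so $|t|\leq k$. Let $K$ be the set of those words for which every letter of $t$ occurs in $f$. This set is regular, as an automaton can keep track of the letters of $f$, the letters behind $0011$ and the current $t$.

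Call a pair $(f,t)$ *admissible* if $|t|\leq k$ and the letters of $t$ are pairwise distinct and all occur in $f$. Call it *critical* if, for some enumeration $c,a_1,\ldots,a_k$ of $\Sigma$,

$$f=c^{i_0}a_1c^{i_1}a_2\ldots a_kc^{i_k}\qquad\text{and}\qquad t=a_k\ldots a_2a_1 .$$

Let $E$ be the set of words $f\,0011\,c^r\,t$ such that $(f,t)$ is critical, $i_0=1$, $i_1\geq1$ and $r\geq2$. Only the letter $c$ is repeated within $f$ or within $c^rt$. So $0011$ occurs just once in such a word, and the displayed decomposition is normal. The sets $K$ and $E$ satisfy the assumptions of Lemma 17, the value of $\mathit{run}$ being $i_1$.

For $n\geq1$ we define *components* $(\alpha_i,\beta_i)$, $1\leq i\leq N$. These are pairs of strings of erasing variables, and different components have no variable in common. The first two are

$$\begin{aligned}
\alpha_1&=y^2z^3\,h_1\,@\,h_2\,@\ldots h_k\,@, & \beta_1&=h_k\ldots h_2h_1,\\
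\alpha_2&=@\;g_1g_2\ldots g_n\;h_1'\;g_1g_2^2\ldots g_n^n\;h_2'\,@\,h_3'\,@\ldots h_k'\,@, & \beta_2&=h_k'\ldots h_2'h_1'.
\end{aligned}$$

There is one further component for each admissible, non-critical pair $(f',t')$ with $|f'|\leq k+1$. It is obtained by replacing the letters of $f'$ and $t'$ by variables, one variable for each letter of $\Sigma$, and then inserting @ at both ends of the first string and between its symbols. In every component, each variable of $\beta_i$ also occurs in $\alpha_i$.

Put $\alpha=\alpha_1\ldots\alpha_N$ and $\beta=\beta_1\ldots\beta_N$. With a character variable $x$, let

$$\pi_n=\alpha\;0011\;@x@x\;\beta\qquad\text{and}\qquad\pi=@\,\pi_1 .$$

We show that $\mathit{Lang}(\pi)=K$ and $\mathit{Lang}(\pi_n)=K_n$.

First, a word generated by one of these patterns has a normal decomposition $f\,0011\,v\,t$. The second occurrence of $x$ repeats an earlier letter of $vt$, so it lies in $v$. Thus $t$ is a suffix of the image of $\beta$, and every letter of $t$ occurs in front of the constant string $0011$. If that string is matched to the first occurrence, then these letters occur in $f$. Otherwise it is matched inside $v$. Then $0$ and $1$ occur in $v$, so no letter of $0011\,v$ occurs in $t$, and again the letters of $t$ occur in $f$. Hence the word is in $K$.

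Second, let $w\in K$ have the normal decomposition $f\,0011\,v\,t$. The string $@x@x$ generates $v$. So it suffices to map one component to $(f,t)$ and to erase the others.

Suppose $(f,t)$ is not critical. Form a subsequence $f'$ of $f$ by selecting one occurrence of each letter of $t$. If some letter of $t$ occurs twice in $f$, also select a second occurrence of one such letter. Then $(f',t)$ is admissible and not critical, and its component can be mapped to $(f,t)$.

Suppose $(f,t)$ is critical, so that $v=c^r$ with $r\geq2$. The pattern $\pi$ generates $w$ using its initial @ and the first component. The pattern $\pi_n$ does so using the first component if $i_0\neq1$. It does so using the second component if $i_0=1$ and $i_1\leq n$; here put $g_{i_1}=c$ if $i_1\geq1$, and erase all $g_i$ if $i_1=0$. In the remaining case $w\in E$ and $\mathit{run}(w)>n$. So $\mathit{Lang}(\pi)=K$ and $K_n\subseteq\mathit{Lang}(\pi_n)\subseteq K$.

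Third, suppose that $\pi_n\theta=f\,0011\,c^r\,t\in E$. Then $\alpha\theta=f$ and $\beta\theta\in c^*t$. Let $u_i$ be the variable of $\beta$ whose value contains $a_i$. It occurs exactly once in $\alpha$, since $a_i$ occurs once in $f$. Its value is a factor of both $f$ and $\beta\theta$. As $f$ has no factor $a_{i+1}a_i$, the variables $u_1,\ldots,u_k$ are distinct and $u_i\theta=a_i$ for all $i<k$. In particular this holds for $i=1,2$.

The variables $u_1,\ldots,u_k$ occur in this order in $\alpha$ and in the opposite order in $\beta$. The components are arranged in the same order in both strings, so all $u_i$ belong to one component. The second string of this component has length at most $k$ and therefore equals $u_k\ldots u_1$.

The component does not come from a pair $(f',t')$, as that pair would be critical. It is not the first component, as this would give $(y^2z^3)\theta=c$. So it is the second, with $h_1'\theta=a_1$ and $h_2'\theta=a_2$. Then $|(g_1\ldots g_n)\theta|\leq i_0=1$, and hence $i_1=|(g_1g_2^2\ldots g_n^n)\theta|\leq n$.

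Thus $\mathit{Lang}(\pi_n)=K_n$, and Lemma 17 completes the proof. □

Together with Proposition 6 and Theorems 19 and 20, this gives the last row of the table.

**Corollary 24.** *Let $q\geq1$. All automatic classes of mixed pattern languages over $q$ letters have automatic learners iff $q=1$.*

## 7 Conclusion

We determined for which alphabets the automaticity of a class of character, non-erasing, erasing or mixed pattern languages implies its automatic learnability. For character patterns and non-erasing patterns it always does, although for character patterns consistency has to be given up. For erasing patterns the exceptions are exactly the alphabets with two or three letters. For mixed patterns the implication holds only over a unary alphabet.

The counterexamples all repeat erasing variables. We do not know whether every automatic class of mixed pattern languages is automatically learnable when only character variables may be repeated. Corollary 13 settles the case without erasing variables, and [4, Corollary 28] the case without any repetition. It also remains open whether Theorem 22 holds over three letters.
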